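# The Round Complexity of Accurate Gradient Aggregation under a Byzantine Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed Stochastic Gradient Descent (SGD), a parameter server estimates a gradient with the help of $n$ workers. Maurer showed that, if the workers share the dataset and a fixed fraction $f<1/2$ of them is Byzantine, the error can be made to vanish as $n$ grows, with constant work per worker.

We determine how fast it can vanish when $1/2\le f<1$. Let $\ell=\lfloor 1/(1-f)\rfloor$. We assume a shared dataset, reproducible gradients of bounded mean and variance, and Byzantine workers that are chosen before the tasks are assigned. Each worker computes a constant number $M\ge \ell^2$ of gradients, and the server computes a constant number $t\ge\ell-1$. For any fixed number $k$ of rounds, we prove that the optimal worst-case mean squared error is $n^{-\min(1,k/\ell)}$, up to a logarithmic factor. If the Byzantine workers can be chosen anew before each round, it is $n^{-1+(1-1/\ell)^k}$, again up to a logarithmic factor. Reaching the failure-free error up to polylogarithmic factors takes exactly $\ell$ rounds in the first case, and $\Theta(\log\log n)$ rounds in the second.

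**Keywords and phrases** distributed machine learning, Byzantine majority, stochastic gradient descent, round complexity

## 1 Introduction

At each step of distributed SGD, a *parameter server* asks $n$ *workers* for gradients on random samples, and combines their answers. Without failures, the mean squared error of the result is of order $1/n$. When the workers are volunteers, some of them may be *Byzantine*, and nothing ensures that they are a minority.

Let us first recall what is known for a Byzantine minority. In [4], replicated computations give the exact gradient, with a replication factor proportional to the number of Byzantine workers. In [11], random groups of logarithmic size take majority votes. In [5] and [6], random recomputations identify Byzantine workers over the course of the training.

Against a majority, the server needs some trusted information. In [3] and [14], it uses its own data to score the proposed vectors. In [8], it recovers the exact gradient despite $s$ Byzantine workers, by giving each sample to $s+u$ workers and computing $\lfloor s/u\rfloor$ gradients itself. When $s$ is proportional to $n$ and the work per worker is constant, this covers only a constant number of samples.

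Two works on crowdsourcing are also close to ours. In [12], the best items of a collection are approximately identified despite an adversarial majority, with a work per participant that grows with the desired accuracy. The authors ask whether adaptive queries can reduce the work. In [10], most of a collection of bits is recovered from very many short reports, using a number of verified bits that again depends on the accuracy.

### Accuracy and rounds

Maurer [9] introduced the *Arbitrary Aggregation Accuracy* (AAA) property: with a fixed fraction $f$ of Byzantine workers and fixed work per worker, the error of a single step tends to $0$ as $n$ grows. His scheme Compass has this property for $f<1/2$, and he asked how fast the error can decrease.

We answer this question for $f\ge 1/2$. In this regime, the exponent of the optimal rate depends on the number of *rounds* that the server may use within a step.

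### Our contribution

Let $1/2\le f<1$ and $\ell=\lfloor 1/(1-f)\rfloor$. Suppose that a step has a fixed number $k$ of rounds, and that each worker computes a constant number $M\ge\ell^2$ of gradients. Suppose that the server computes $t$ gradients, with $\ell-1\le t\le n/\ln n$. In the model of Section 2, we prove (Theorem 11) that the optimal mean squared error, over datasets whose gradients have bounded mean and variance, is

$$\frac{1}{t^{\,1-\theta}\,n^{\theta}}$$

up to a factor $O(\ln n)$, where

$$\theta=\begin{cases}\min(1,\,k/\ell) & \text{if the Byzantine set is fixed during the step (static),}\\ 1-(1-1/\ell)^k & \text{if it may change between rounds (mobile).}\end{cases}\tag{1}$$

For instance, with 70% of Byzantine workers ($\ell=3$), the exponent is:

| rounds $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| static | 1/3 | 2/3 | 1 | 1 |
| mobile | 1/3 | 5/9 | 19/27 | 65/81 |

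In the static case, $\ell$ rounds thus recover the failure-free error up to a logarithmic factor, whereas $\ell-1$ rounds lose a power of $n$ when $t$ is constant. In our $\ell$-round scheme, no worker computes more than $\ell$ gradients.

Section 2 gives the model. Section 3 describes two schemes: Relay (static) and Knockout (mobile). They are analyzed in Section 4. Section 5 proves the matching lower bounds, and Section 6 concludes.

### Remarks and clarifications

- To our knowledge, the two exponents, the Relay construction and the multi-round lower bounds are new.
- The number $\ell-1=\lfloor f/(1-f)\rfloor$ of trusted gradients is not new: it is the quantity $\lfloor s/u\rfloor$ of [8]. Our lower bounds build on the symmetrization attack of that paper.
- Querying all small subsets of the tasks comes from [10]. Separating a few frequently reported strings with a decision tree appears in [1], and goes back to [2]. Knockout follows the pattern of Valiant's parallel algorithm for the maximum [13].
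- As in [9], no information on the workers is kept from one step to the next.
- The rates are worst-case over datasets, whose size may grow with $n$. The constants depend on $f$, and we have not optimized them.

## 2 Preliminaries

### 2.1 Setting

We consider one step of SGD, on a dataset of $m$ elements that is available to the server and to all workers. Let $g_j\in\mathbb R^d$ be the gradient of the loss of element $j$ at the current parameters. Let

$$G=\frac1m\sum_{j=1}^m g_j,\qquad \sigma^2=\frac1m\sum_{j=1}^m\|g_j-G\|^2 .$$

The dataset is *normalized* if $\sigma\le1$ and $\|G\|\le1$.

The vectors $g_j$ are otherwise arbitrary, and the only way to learn one is to compute it. As in [9], two correct computations of $g_j$ give the same result.

### 2.2 Aggregation schemes

A *$(k,M,t)$-scheme* is a randomized algorithm for the server, with at most $k$ synchronous rounds. In each round, the server sends each worker a list of indices (*requests*), and a correct worker returns the corresponding gradients. A missing answer is read as the null vector.

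Each worker receives at most $M$ requests during the whole step. The server may compute at most $t$ gradients itself, at any time. It finally outputs an estimate $A_n$ of $G$.

Our lower bounds also cover workers that return a function of their gradients, such as a mean or a coded symbol, since the server could compute this function itself.

### 2.3 Failure model

Throughout, $f\in[1/2,1)$ is fixed, and $\ell=\lfloor1/(1-f)\rfloor\ge2$. Thus

$$\frac1{\ell+1}<1-f\le\frac1\ell .$$

The *adversary* knows the dataset, the scheme and everything that has happened so far. It does not know the coins that the server has yet to toss.

- A *static* adversary chooses at most $fn$ Byzantine workers before the step begins. This is the assumption behind the random split of Compass.
- A *mobile* adversary chooses at most $fn$ Byzantine workers before each round. The other workers answer the requests of this round correctly.

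Byzantine workers answer arbitrarily, after seeing all the requests of the round.

### 2.4 Aggregation error

Let $\lambda_n(k,M,t)$ be the infimum, over all $(k,M,t)$-schemes, of the supremum of $\mathbb E\|A_n-G\|^2$ over all normalized datasets and all adversaries of the type under consideration.

A family of schemes has the AAA property if, for each fixed dataset, $\mathbb E\|A_n-G\|\to0$ uniformly over adversaries.

## 3 Our aggregation schemes

We introduce the common tools in 3.1, give the schemes in 3.2, and explain them in 3.3.

### 3.1 Definitions

We assume that $n$ is large enough in terms of $f$, and that $\ell-1\le t\le n/\ln n$. Let

$$\gamma=1-f-\frac1{\ell+1}>0,\qquad r=\left\lceil\frac{8\ln n}{\gamma^2}\right\rceil,\qquad N=\left\lfloor\frac{\gamma n}{2r}\right\rfloor=\Theta\!\left(\frac n{\ln n}\right).$$

- **Tasks.** The server draws $K$ elements of the dataset, independently and uniformly. *Task* $j\in\{1,\dots,K\}$ is to compute the gradient $y_j$ of the $j$-th element drawn.
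- **Committees.** A *fresh committee* consists of $r$ workers, drawn uniformly among those that belong to no committee yet. Its members all receive the same tasks. Over the whole step, a committee always receives its tasks in strictly increasing order.
- **Popular sequences.** Let $j_1<j_2<\cdots$ be the tasks of a committee. A sequence $(v_1,\dots,v_h)$ is *popular* if more than $r/(\ell+1)$ members gave exactly these answers to $j_1,\dots,j_h$.
- **Abstention.** The committee *abstains* on $j_h$ if two popular sequences of length $h$ differ only in their last entry. Otherwise, it *settles* $j_h$. A task is *open* as long as no committee has settled it.

The server can tell which tasks are open without knowing any true gradient.

### 3.2 Description of the aggregation schemes

**Relay (static adversary, $1\le k\le\ell$).** Let

$$p=\ell-k+1,\qquad u=\min\left(\left\lfloor\frac t{\ell-1}\right\rfloor,\left\lfloor\frac N{(7\ell)^\ell}\right\rfloor\right),\qquad \beta=\left\lfloor\frac{(N/u)^{1/\ell}}{7\ell}\right\rfloor\ge1,\qquad b=\ell\beta .$$

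A *pool* is a set of $\binom{b-1}{p-1}$ committees. Consider a list of tasks $x_1<x_2<\cdots$, each owning a pool. *Sweeping* this list takes one round, and means the following.

- The first $b$ tasks (all of them, if there are fewer) are *set aside*.
- Simultaneously for all $i>b$, the pool of $x_{i-b}$ becomes the pool of $x_i$.
- For $i>b$, the *window* of $x_i$ is $\{x_{i-b+1},\dots,x_{i-1}\}$. The committees in the new pool of $x_i$ are matched one-to-one with the $(p-1)$-subsets $T$ of this window. The committee matched with $T$ receives the tasks $T\cup\{x_i\}$.
- The *survivors* are the tasks $x_i$, with $i>b$, that are still open after the round. All other tasks leave the list.

Relay uses $K=ub\beta^{k-1}$ tasks, split into $u$ instances of $b\beta^{k-1}$ tasks. The instances run in parallel, as follows.

1. All tasks of the instance are placed in a list $\mathcal U$, each with a pool of fresh committees. A second list $\mathcal V$ is empty. Both lists are always kept sorted.
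2. In each of the rounds $1,\dots,k-1$, both lists are swept separately. A survivor of $\mathcal U$ then moves to $\mathcal V$, with its pool, if at least $p-1$ tasks of its window are still open. The other survivors stay in their list.
3. In round $k$, all tasks of $\mathcal U$ are set aside, and $\mathcal V$ is swept. In the same round, each $\ell$-subset of the tasks set aside in rounds $1,\dots,k$ is given to a fresh committee.

**Knockout (mobile adversary, $1\le k\le\ln n$).** Let $N'=\lfloor N/k\rfloor$, $K_0=t$, and

$$u_i=\left\lfloor\frac{K_i}{\ell-1}\right\rfloor,\qquad b_i=\max\left(\ell-1,\ \left\lfloor (N'/u_i)^{1/\ell}\right\rfloor\right),\qquad K_{i+1}=u_ib_i .$$

Knockout uses $K=K_k$ tasks. It performs one round for each $i=k-1,\dots,0$. In this round, the open tasks are split into at most $u_i$ blocks of at most $b_i$ tasks, and each $\ell$-subset of each block is given to a fresh committee.

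**Decoding (both schemes).** After the last round, the server determines $\hat y_1,\dots,\hat y_K$, in this order.

- If task $j$ is open, the server computes $\hat y_j=y_j$ itself.
- Otherwise, it takes a committee that settled $j$, whose first tasks were $j_1<\dots<j_h=j$. At most one vector $v$ makes $(\hat y_{j_1},\dots,\hat y_{j_{h-1}},v)$ popular. The server sets $\hat y_j=v$, or $\hat y_j=0$ if there is none.

The output $A_n$ is the projection of $\frac1K\sum_j\hat y_j$ on the ball of center $0$ and radius $n$. This projection plays the role of the *Cut* function of [9].

### 3.3 Detailed explanation

**General idea.** A vote does not reveal the true value when Byzantine workers are a majority. However, a committee can only split into large factions a limited number of times. Whenever it does not split, it tells the server how to deduce the current value from the previous ones.

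Consider $\ell=2$, that is, $f<2/3$. Give each task to its own committee, and let $x_1<x_2<\cdots$ be the tasks left open. Their committees have split once, and cannot split again. In a second round, give $x_i$ to the committee of $x_{i-1}$. The true value of $x_{i-1}$ identifies the right faction of this committee, and this faction gives the true value of $x_i$. The server therefore only has to compute $x_1$.

**Step-by-step description.** With $k<\ell$ rounds, one abstention per round does not exhaust a committee. The windows make up the difference. After a sweep of $\mathcal U$, there are two kinds of survivors.

- Survivors with few open tasks in their window are rare. They stay in $\mathcal U$, which shrinks by a factor $\beta$.
- Any other survivor owns a committee that has just abstained $p$ times. It moves to $\mathcal V$, where one abstention per round is now enough.

The shift by $b$ positions keeps the tasks of each committee increasing, so that decoding is never circular. The few tasks set aside are handled in Step 3.

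Against a mobile adversary, earlier abstentions give no such advantage, and Knockout uses each committee for one round only.

## 4 Analysis

▶ **Lemma 1.** *Whatever its members answer, a committee abstains at most $\ell-1$ times.*

**Proof.** A prefix of a popular sequence is popular, so the popular sequences form a rooted tree. Distinct leaves are supported by disjoint sets of more than $r/(\ell+1)$ members. Hence the tree has at most $\ell$ leaves, and at most $\ell-1$ nodes with several children. An abstention on $j_h$ gives such a node at depth $h-1$. ◀

In particular, if each $\ell$-subset of a set of tasks is given to some committee, then at most $\ell-1$ tasks of this set remain open.

▶ **Lemma 2.** *In an instance of Relay, each committee receives at most $kp$ tasks, in increasing order. At most $(7b)^\ell$ committees are used, and at most $\ell-1$ tasks remain open.*

**Proof.** Between two rounds, the committees in the pool of a listed task $x$ have only received tasks that are at most $x$. This is true initially. A sweep preserves it: the pool of $x_{i-b}$ receives tasks between $x_{i-b+1}$ and $x_i$, and now belongs to $x_i$. The order is thus increasing.

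A committee of a pool receives at most $p$ tasks per round. A fresh committee of Step 3 receives $\ell$ tasks, and $kp-\ell=(k-1)(\ell-k)\ge0$.

Let $\mathcal U_s$ and $\mathcal V_s$ be the lists after round $s$, for $0\le s\le k-1$. We prove the following by induction on $s$.

(a) In the pool of a task of $\mathcal U_s$, every committee has abstained at least $s$ times.

(b) In the pool of a task of $\mathcal V_s$, some committee has abstained at least $s+p-1$ times.

(c) $|\mathcal U_s|\le b\beta^{k-1-s}$.

The case $s=0$ is clear. Let $s\ge1$. A survivor is open, so every committee of its new pool abstained on it in round $s$. This pool comes from a task of the same list. This proves (a), and proves (b) for the survivors of $\mathcal V_{s-1}$.

If $x$ moves from $\mathcal U_{s-1}$ to $\mathcal V_s$, its window contains a set $T$ of $p-1$ open tasks. The committee matched with $T$ abstained $p$ times in round $s$, and at least $s-1$ times before. This completes (b).

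For (c), cut the positions $i>b$ of $\mathcal U_{s-1}$ into at most $|\mathcal U_{s-1}|/b$ intervals of at most $b$ consecutive positions. The window of a task contains all earlier tasks of its interval. Hence, in each interval, only the first $p-1$ survivors can stay in $\mathcal U$. Therefore,

$$|\mathcal U_s|\le (p-1)\,|\mathcal U_{s-1}|/b\le|\mathcal U_{s-1}|/\beta .$$

Now consider round $k$. By (b), a survivor of $\mathcal V_{k-1}$ would own a committee with at least $k+p-1=\ell$ abstentions, which contradicts Lemma 1. So all open tasks have been set aside, and Step 3 leaves at most $\ell-1$ of them open.

By (c), $|\mathcal U_{k-1}|\le b$. Thus at most $2b$ tasks are set aside in each round. As $k\le\ell$, the number of committees is at most

$$b\beta^{k-1}\,b^{p-1}+\binom{2kb}{\ell}\le b^\ell+(2eb)^\ell\le(7b)^\ell .\qquad ◀$$

▶ **Lemma 3.** *Knockout is well defined, uses at most $N$ committees, and leaves at most $t$ tasks open. With $\theta=1-(1-1/\ell)^k$, we have*

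$$t^{1-\theta}\left(\frac{N'}{(4\ell)^\ell}\right)^{\theta}\le K\le\max(t,N').$$

**Proof.** By induction, $K_i\ge\ell-1$ and $u_i\ge1$ for all $i$. Suppose that at most $K_{i+1}=u_ib_i$ tasks are open before the round of index $i$. Then they fit in the blocks, and at most $u_i(\ell-1)\le K_i$ remain open afterwards. At the end, at most $K_0=t$ remain.

If $b_i=\ell-1$, this round uses no committee, and $K_{i+1}\le K_i$. Otherwise, it uses at most $u_ib_i^\ell\le N'$ committees, and $K_{i+1}\le N'$.

Finally, $u_i\ge K_i/(2\ell)$ and $b_i\ge\frac12(N'/u_i)^{1/\ell}$. Therefore,

$$K_{i+1}\ge K_i^{1-1/\ell}\left(\frac{N'}{(4\ell)^\ell}\right)^{1/\ell},$$

and we iterate this inequality $k$ times. ◀

We call a committee *good* if more than $r/(\ell+1)$ of its members are correct in all the rounds in which it is used.

▶ **Lemma 4.** *For Relay against a static adversary, and for Knockout against a mobile adversary, all committees are good with probability at least $1-n^{-3}$.*

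**Proof.** Both schemes use at most $N$ committees; for Relay, this is because $u(7b)^\ell\le N$. When a committee is drawn, the Byzantine set that matters for it has already been chosen, and at most $Nr\le\gamma n/2$ workers are taken. Among the remaining workers, the fraction of correct ones is thus at least $1-f-\gamma/2=\frac1{\ell+1}+\frac\gamma2$.

By Hoeffding's inequality [7], the mean of $r$ values in $[0,1]$, sampled without replacement, is below its expectation by $\delta$ or more with probability at most $e^{-2\delta^2r}$. So the committee fails to be good with probability at most $e^{-\gamma^2r/2}\le n^{-4}$. We conclude with a union bound. ◀

▶ **Lemma 5.** *If all committees are good, then $\hat y_j=y_j$ for all $j$.*

**Proof.** We use induction on $j$. The claim is clear if $j$ is open. Otherwise, consider the committee used to decode $j=j_h$. It is good, so $(y_{j_1},\dots,y_{j_h})$ is popular. The first $h-1$ entries were decoded correctly, and their popular continuation is unique. Hence $\hat y_j=y_j$. ◀

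▶ **Theorem 6.** *There is $c>0$, depending only on $f$, such that the following holds for $n$ large enough and $\ell-1\le t\le n/\ln n$.*

1. *For $k\le\ell$, Relay is a $(k,\,k(\ell-k+1),\,t)$-scheme, and $K\ge c\,t^{1-\theta}(n/\ln n)^\theta$ with $\theta=k/\ell$.*
2. *For $k\le\ln n$, Knockout is a $(k,\ell,t)$-scheme, and $K\ge c\,t^{1-\theta}\big(n/(k\ln n)\big)^\theta$ with $\theta=1-(1-1/\ell)^k$.*

*Against a static (resp. mobile) adversary, Relay (resp. Knockout) recovers all $K$ gradients exactly with probability at least $1-n^{-3}$. If $\|G\|\le n$, then*

$$\mathbb E\|A_n-G\|^2\le\frac{\sigma^2+4}{K}.$$

**Proof.** By Lemma 2, Relay leaves at most $u(\ell-1)\le t$ tasks open. We have $\beta\ge(N/u)^{1/\ell}/(14\ell)$, so

$$K\ge u\beta^k\ge(14\ell)^{-\ell}\,u^{1-k/\ell}N^{k/\ell}.$$

As $t\le n/\ln n=O(N)$, we have $u=\Omega(t)$. This gives item 1. Item 2 follows from Lemma 3. In both cases, $K\le n$.

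Exact recovery follows from Lemmas 4 and 5. When it occurs, $\|A_n-G\|\le\|\frac1K\sum_jy_j-G\|$, because $G$ lies in the ball on which we project. Otherwise, $\|A_n-G\|\le2n$. Hence $\mathbb E\|A_n-G\|^2\le\sigma^2/K+4/n$. ◀

## 5 Lower bounds

We now show that no scheme has a better exponent. The attack is described in 5.1 and analyzed in 5.2. The results are stated in 5.3.

### 5.1 Attack model

Fix a $(k,M,t)$-scheme with $1\le t\le n$. It is enough to consider $d=1$.

To treat both adversaries together, we define an *agent* to be a worker in the static case, and a pair (worker, round) in the mobile case. There are $\kappa$ *generations* of $n$ agents, where $\kappa=1$ (static) or $\kappa=k$ (mobile). Our adversary repeats its answer if an agent is asked for the same index twice, so we may assume that this never happens. We order the requests by round, then by worker, then by position in the list.

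**Parameters.** Let

$$\varepsilon=\frac1{100\,\kappa\,3^\kappa},\qquad q_k=\frac{\ell Mt}{\varepsilon},\qquad R=\frac{2^\ell M^{\ell+1}n}{\varepsilon}\ge q_k .$$

For $i=k,\dots,1$, let $q_{i-1}=B_iq_i$, where

$$B_i=\left\lceil\tfrac12(R/q_k)^{1/\ell}\right\rceil\ \text{(static)},\qquad B_i=\left\lceil\tfrac12(R/q_i)^{1/\ell}\right\rceil\ \text{(mobile)}.$$

If $M<\ell$, we take $B_i=1$ instead.

**Datasets.** Let $m=q_0$ and $a=\sqrt m$. In the dataset $D_0$, all gradients are $0$. In $D_j$, for $1\le j\le m$, we have $g_j=a$ and all other gradients are $0$, so that $G=1/\sqrt m$. These datasets are normalized, and are realized by linear losses.

**Random choices.** Let $S_0=\{1,\dots,m\}$. For $i=1,\dots,k$, let $S_i$ be a uniform subset of $S_{i-1}$ of size $q_i$. Let $J$ be uniform in $S_k$. Independently, each agent $w$ receives a uniform *label* $\tau_w\in\{0,\dots,\ell-1\}$. All of this is independent of the server's coins $\omega$.

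A request of round $i$ is a *hit* if its index is in $S_i$. The $h$-th hit of an agent has *rank* $h$.

**Behavior.** Agents with label $0$ are correct. An agent with label $h\ge1$ is Byzantine. It answers $a$ to its hit of rank $h$ if the true gradient there is $0$. In all other cases, it answers $0$.

A labeling is *legal* if each generation has at least $n/\ell$ agents with label $0$. Since $1/\ell\ge1-f$, fixed sets $S_i$ and a legal labeling define a valid adversary.

### 5.2 Indistinguishable executions

The *reference execution* is the execution on $D_0$ with labels $\tau$. It does not depend on $J$. Note that every request for $J$ is a hit. We say that $J$ is *hidden* if, in this execution, the server does not compute $g_J$, and no request for $J$ has rank $\ell$ or more.

We define a second labeling $\tau'$. If agent $w$ is asked for $J$ with rank $h\le\ell-1$ in the reference execution, then $\tau'_w$ is obtained from $\tau_w$ by exchanging the values $0$ and $h$. Otherwise, $\tau'_w=\tau_w$.

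▶ **Lemma 7.** *Fix $\omega$, the sets $S_i$ and $J$. If $J$ is hidden, then the server has the same view on $D_J$ with labels $\tau'$ as in the reference execution. The map $\tau\mapsto\tau'$ is injective on the labelings for which $J$ is hidden.*

**Proof.** We follow the two executions request by request. The server's own computations return $0$ in both. An agent that is never asked for $J$ has the same label and gives the same answers. For an agent that is asked for $J$ with rank $h$, there are three cases.

- If $\tau_w\notin\{0,h\}$, then $\tau'_w=\tau_w$. In both executions, it answers $a$ only to its hit of rank $\tau_w$, if there is one.
- If $\tau_w=0$, then $\tau'_w=h$. In both executions, it always answers $0$.
- If $\tau_w=h$, then $\tau'_w=0$. In both executions, it answers $a$ for $J$ and $0$ elsewhere.

So the views are equal. The labeling $\tau'$ determines this view, and the view determines the exchanges that were made. Hence $\tau'$ determines $\tau$. ◀

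▶ **Lemma 8.** *$J$ is hidden with probability at least $1-2\kappa\varepsilon$.*

**Proof.** Given $\omega$, $\tau$ and the sets $S_i$, the index $J$ is uniform in $S_k$. So the server computes $g_J$ with probability at most $t/q_k\le\varepsilon$.

Call a request *late* if it is a hit of rank at least $\ell$. If $M<\ell$, there is none. Assume now that $M\ge\ell$. Given $\omega,\tau,S_1,\dots,S_{i-1}$, the requests of round $i$ are fixed, and any $z$ distinct indices all lie in $S_i$ with probability at most $B_i^{-z}$.

*Static case.* Write $B$ for the common value of the $B_i$. Fix a worker, and $\ell$ of the $M$ positions in its sequence of requests. Let $z_i$ be the number of these positions that are filled in round $i$. Let $I_i$ be the indicator that these $z_i$ requests are all hits. Conditioning round by round gives

$$\mathbb E\prod_{i=1}^kB^{z_i}I_i\le1 .$$

So all $\ell$ positions are filled with hits with probability at most $B^{-\ell}$. The expected number of late requests is therefore at most $nM\binom M\ell B^{-\ell}$. The probability that one of them is for $J$ is at most

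$$\frac{nM^{\ell+1}}{B^{\ell}q_k}\le\varepsilon .$$

*Mobile case.* An agent is active in one round only. So the expected number of late requests of round $i$ is at most $nM^{\ell+1}B_i^{-\ell}$. These requests are determined by $\omega,\tau,S_1,\dots,S_i$, and given these variables, $J$ is uniform in $S_i$. One of them is thus for $J$ with probability at most $nM^{\ell+1}/(B_i^\ell q_i)\le\varepsilon$.

In both cases, the total is at most $(1+\kappa)\varepsilon\le 2\kappa\varepsilon$. ◀

▶ **Lemma 9.** *For $n$ large enough in terms of $\ell$, the labelings $\tau$ and $\tau'$ are both legal with probability at least $3^{-\kappa}-16\kappa\varepsilon$.*

Some care is needed here when $1-f$ is exactly $1/\ell$. We defer the proof to the appendix.

### 5.3 Results

▶ **Theorem 10.** *There is $c>0$, depending only on $f$ and $M$, such that the following holds for $n$ large enough in terms of $f$, for $1\le t\le n$ and for all $k\ge1$. For every $(k,M,t)$-scheme, some normalized dataset and some adversary make $(\mathbb E\|A_n-G\|)^2$ at least:*

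1. *$c/(t^{1-\theta}n^\theta)$ with $\theta=\min(1,k/\ell)$, for a static adversary;*
2. *$c\,54^{-k}/(t^{1-\theta}n^\theta)$ with $\theta=1-(1-1/\ell)^k$, for a mobile adversary;*
3. *$c/t$ if $M<\ell$, for a static adversary.*

**Proof.** Let $E$ be the event that $J$ is hidden and that $\tau$ and $\tau'$ are legal. By Lemmas 8 and 9,

$$\Pr(E)\ge3^{-\kappa}-18\kappa\varepsilon\ge3^{-\kappa}/2 .$$

Let $\eta$ be the maximum of $\mathbb E|A_n-G|$ over the datasets $D_0,\dots,D_m$ and the valid adversaries of 5.1. Write $A(D,\tau)$ for the output on $D$ with labels $\tau$. Since $\tau$ is legal on $E$,

$$\mathbb E\big[\,|A(D_0,\tau)|\,\mathbf 1_E\big]\le\eta .$$

On $E$, Lemma 7 gives $A(D_0,\tau)=A(D_J,\tau')$. All labelings are equally likely, and $\tau\mapsto\tau'$ is injective. Therefore,

$$\mathbb E\big[\,|A(D_0,\tau)-m^{-1/2}|\,\mathbf 1_E\big]\le\mathbb E\big[\,|A(D_J,\tau)-m^{-1/2}|\,\mathbf 1_{\tau\text{ legal}}\big]\le\eta .$$

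Adding these two bounds, the triangle inequality gives $2\eta\ge\Pr(E)/\sqrt m$. Hence

$$\eta^2\ge\frac{9^{-\kappa}}{16\,q_0}.\tag{2}$$

It remains to bound $q_0$. We use the fact that $\lceil y/2\rceil\le y$ for $y\ge1$. In the static case, $q_0\le q_k(R/q_k)^{k/\ell}$. In the mobile case, induction gives $q_{i-1}\le q_i^{1-1/\ell}R^{1/\ell}\le R$. So, in the static case with $k\le\ell$ and in the mobile case,

$$q_0\le q_k^{1-\theta}R^\theta\le\frac{2^\ell M^{\ell+1}}{\varepsilon}\,t^{1-\theta}n^\theta .$$

As $9^{-\kappa}\varepsilon\ge54^{-\kappa}/100$, inequality (2) proves item 2, and item 1 for $k\le\ell$. If $M<\ell$, then $q_0=300\,\ell Mt$ in the static case, which proves item 3.

For item 1 with $k>\ell$, take $m=2(nM+t)$ and let all workers be correct. On $D_0$, some index $j$ is neither requested nor computed with probability at least $1/2$. On this event, the output is the same on $D_j$. So the expected error is at least $1/(4\sqrt m)$ on one of these two datasets, and $m\le2(M+1)n$. ◀

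▶ **Theorem 11.** *Fix $f\in[1/2,1)$, $k\ge1$ and $M\ge\ell^2$. Let $\theta$ be given by (1), according to the type of adversary. There are $c,C>0$, depending only on $f$, $k$ and $M$, such that, for $n$ large enough and $\ell-1\le t\le n/\ln n$,*

$$\frac{c}{t^{1-\theta}n^\theta}\ \le\ \lambda_n(k,M,t)\ \le\ \frac{C\,(\ln n)^\theta}{t^{1-\theta}n^\theta}.$$

**Proof.** The lower bound follows from Theorem 10, since $\mathbb E\|A_n-G\|^2\ge(\mathbb E\|A_n-G\|)^2$. The upper bound follows from Theorem 6, where Relay is run with $\min(k,\ell)$ rounds. Both schemes send at most $\ell^2$ requests to each worker. ◀

▶ **Corollary 12.** *Fix $f\in[1/2,1)$, and constants $t\ge\ell-1$ and $M$. The AAA property can be achieved if and only if $M\ge\ell$. In that case, the number of rounds that is necessary and sufficient for $\lambda_n\le(\ln n)^{O(1)}/n$ is exactly $\ell$ against a static adversary, and*

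$$(1+o(1))\,\frac{\ln\ln n}{\ln\frac{\ell}{\ell-1}}$$

*against a mobile adversary.*

**Proof.** If $M\ge\ell$, Knockout with $k=1$ has the AAA property. If $M<\ell$, the finitely many datasets used for item 3 of Theorem 10 do not depend on $n$. One of them thus has an error bounded away from $0$ for infinitely many $n$.

In the static case, Relay with $k=\ell$ sends at most $\ell$ requests to each worker, and has error $O(\ln n/n)$. With fewer rounds, $\lambda_n=\Omega(n^{-1+1/\ell})$.

In the mobile case, let $k^*=\ln\ln n/\ln\frac\ell{\ell-1}$. With $k=\lceil k^*\rceil$, we have $1-\theta\le1/\ln n$, so Knockout has error $O(k\ln n/n)$. Conversely, suppose that $k\le k^*$ rounds suffice. Item 2 of Theorem 10 then gives $(1-1/\ell)^k\ln n=O(\ln\ln n)$, that is, $k\ge(1-o(1))k^*$. ◀

The hypothesis $t\ge\ell-1$ cannot be removed, by the argument of [8]. Let $\ell$ divide $n$, let $m=\ell-1$, and split the workers into $\ell$ equal groups, which answer according to $D_0,\dots,D_{\ell-1}$ respectively. If $t\le\ell-2$, then on $D_0$ some fixed $g_j$ is left uncomputed by the server with probability at least $1/(\ell-1)$. On this event, the server cannot tell $D_0$ from $D_j$, so the AAA property fails.

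## 6 Conclusion

For shared data of bounded variance and constant work per worker, we determined the optimal aggregation error under a Byzantine majority, up to a logarithmic factor, for every fixed number of rounds. Against a static adversary, each round adds $1/\ell$ to the exponent until it reaches $1$. Against a mobile adversary, each round closes a fraction $1/\ell$ of the remaining gap.

Two questions remain open. The first is whether the logarithmic factor in Theorem 11 is necessary. The second comes from our hard datasets, which contain one large gradient. If all gradients are uniformly bounded, the server can afford to get a few of them wrong, and the optimal exponents may be larger.

## A Appendix

**Proof of Lemma 9.** Consider one generation. Let $Z$ and $Z'$ be its numbers of agents with label $0$ in $\tau$ and in $\tau'$. Let $\delta=\frac14\sqrt{n/\ell}$.

The variable $Z$ is binomial, with mean $n/\ell$ and variance at least $n/(2\ell)$. So $\delta$ is at most $\sqrt2/4$ standard deviations. A standard normal variable exceeds $\sqrt2/4$ with probability greater than $0.36$. By the central limit theorem, for $n$ large enough,

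$$\Pr(Z\ge n/\ell+\delta)\ge1/3 .$$

The generations have independent labels. Hence this event occurs in all of them with probability at least $3^{-\kappa}$.

We now bound $Z'-Z$. Fix $\omega$, the sets $S_i$, and $j\in S_k$. For an agent $w$ of the generation, let

$$\xi_w=\mathbf 1_{\tau_w=h}-\mathbf 1_{\tau_w=0}$$

if $w$ is asked for $j$ with a rank $h\le\ell-1$ in the reference execution, and let $\xi_w=0$ otherwise. Let $\Delta_j=\sum_w\xi_w$. By the definition of $\tau'$, we have $Z'=Z+\Delta_J$.

Let $w\ne w'$ and $1\le h\le\ell-1$. Consider the event that $w$ is asked for $j$, and that $w'$ is asked for $j$ later in the order of requests, with rank $h$. On this event, exchange the values $0$ and $h$ in the label of $w'$. These two labels give the same answers before the hit of rank $h$, so the execution is unchanged until $w'$ answers this request.

The exchange is therefore a measure-preserving involution of the event. It keeps $\xi_w$ and changes the sign of $\xi_{w'}$. Summing over $h$ and over the two possible orders, we obtain $\mathbb E[\xi_w\xi_{w'}]=0$.

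Consequently, $\mathbb E[\Delta_j^2]$ is at most the expected number of requests for $j$. There are at most $nM$ requests in total, and $J$ is uniform in $S_k$. So $\mathbb E[\Delta_J^2]\le nM/q_k$, and Markov's inequality gives

$$\Pr(|\Delta_J|>\delta)\le\frac{16\,\ell M}{q_k}\le16\varepsilon .$$

If $Z\ge n/\ell+\delta$ and $|\Delta_J|\le\delta$ in every generation, then both labelings are legal. This has probability at least $3^{-\kappa}-16\kappa\varepsilon$. ◀
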